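# Removing Checkpoints from Selection Algorithms by Regenerating the Runs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient algorithms for selecting the best of $k$ system configurations pause a measurement and resume it later. This requires checkpoints, which a real system often lacks. We determine how much measurement time it costs to do without them. We assume only that separate runs of the system are independent. Within a run, the samples may follow any unknown stochastic process.

Given an algorithm that takes at most $B\ge k$ samples, we construct a checkpoint-free algorithm whose output has exactly the same distribution. Its expected measurement time is at most $6B$ for index algorithms, $O(B\log k/\log\log k)$ for a class of elimination algorithms that includes successive halving, and $O(Bk/\log k)$ for all algorithms. The last two bounds are optimal in the worst case. On specially constructed systems, no checkpoint-free algorithm can even select the best configuration faster. In particular, checkpoints can give a nearly quadratic speedup.

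**Categories and Subject Descriptors:** C.4 [Performance of systems]: Measurement techniques

**General Terms:** Algorithms, Measurement, Theory.

**Keywords:** Checkpoints, Restarts, Ranking and selection, Index policies, Successive halving.

## 1. INTRODUCTION

### Motivation

An algorithm that tunes a system saves time by measuring many configurations briefly and returning to the promising ones. In a simulation, returning is easy, because the state can be saved. On a real system, a change of configuration destroys the contents of the queues, caches and heaps. The system can be restarted, but the interrupted run is lost.

Osogami and Kato [19] identified this obstacle as one reason why the algorithm of [18] had not been used on real Web systems. They designed an algorithm, QOG, that measures each configuration once, and analyzed it for i.i.d. normal samples. Their work raises two general questions. Must each algorithm be redesigned by hand, or can its checkpoints be removed automatically? How much measurement time are checkpoints worth?

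The i.i.d. model cannot answer these questions, because there a restart is as good as a checkpoint. If all runs of a configuration are identical, the answer is also simple: restart with doubled length. The difficult case is the one described in [19], a system that has state and does not repeat itself. An algorithm resumes a run *because of* what that run has shown, and a fresh run will show something else.

### Related work

Hong and Nelson [9] reduce the number of switches between simulated systems. Falahatgar et al. [4] and Jin et al. [11] select a nearly best arm with one visit per arm and an optimal order of samples. Like QOG, these are particular algorithms for i.i.d. samples.

Guha and Munagala [8] and Farias and Madan [5] construct Bayesian bandit policies that never return to an arm. These policies use known priors and obtain a constant fraction of the optimal reward. We use no prior, and preserve the whole distribution of the output.

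Several results suggest that restarting is nearly as good as resuming. Luby et al. [16] show that restarting at a fixed cutoff is optimal for a Las Vegas algorithm whose running time distribution is known. Jäger et al. [10] give constant-competitive kill-and-restart schedules for jobs of fixed unknown lengths. Lee and Valiant [13] prove a lower bound by reducing algorithms that interleave many coins to algorithms that examine one coin at a time. Our lower bounds show that no such principle holds in general. We know of no earlier result that removes checkpoints from arbitrary algorithms on arbitrary stochastic systems.

Our tools have classical sources. Regenerating a run is a Gibbs step [7] carried out by rejection sampling. Its analysis treats one run as fresh and the others as given, as does the reduction in [13]. Our sealed runs resemble the privacy of winners in clock auctions [17]. The running minimum of an index is used in [23, 15], and our count of its samples is a backwards analysis [21]. The lower bounds use secret sharing [2, 22] and a prior from the secretary problem [6].

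### Summary of contributions

We construct checkpoint-free *emulators*, which reproduce the output distribution of a given algorithm exactly whenever separate runs are independent. Every statistical guarantee of the given algorithm therefore carries over. Table 1 lists the *overhead*, the expected measurement time divided by the budget of the given algorithm.

| Given algorithm | Overhead achieved | Worst-case lower bound |
|---|---|---|
| Arbitrary | $O(k/\log k)$ | $\Omega(k/\log k)$ |
| Race that retains no run (e.g. successive halving) | $O(\log k/\log\log k)$ | $\Omega(\log k/\log\log k)$ |
| Race that retains $\ell$ runs | $O(\ell+\log k/\log\log k)$ | $\Omega(\ell/\log\ell)$ |
| Index algorithm (e.g. Gittins) | $6$ | |
| Index algorithm, with one visit per configuration and failure probability $\varepsilon\in[1/k,1/2]$ | $\ln(1/\varepsilon)+3$ | $\ln(1/\varepsilon)-3$ |

Table 1: The cost of removing checkpoints. The classes are defined in Section 2.1.

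The main idea is that a lost run need not be recovered. It suffices to find a fresh run that the algorithm *would also have resumed*. Such a run may be rare, but then it is equally rarely needed, and the two effects cancel in expectation.

Section 2 states the results and describes the emulators. Section 3 constructs systems on which checkpoints are valuable. Section 4 contains the proofs.

## 2. EMULATION VIA REGENERATION

### 2.1 Properties of the emulators

There are $k\ge4$ configurations. A *run* of configuration $j$ is a random sequence of real samples with an arbitrary unknown law $P_j$. Different runs, including runs of the same configuration, are independent. Let $P=P_1\times\dots\times P_k$. Samples are read in order, and each takes one unit of time. A warmup period counts as samples, so every restart pays for it. Computation is not counted, and all functions are assumed measurable.

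An *algorithm* $\mathcal A$ with *budget* $B\ge k$ has one run of each configuration. It repeatedly chooses a run, based on everything seen so far, and reads its next sample. Let $n_j(x)$ be the number of samples it reads from run $j$ when the runs are $x=(x_1,\dots,x_k)$. We require
$$\sum_j n_j(x)\le B\quad\text{for every }x. \tag{1}$$
The *transcript* is the list of chosen configurations and observed samples. An algorithm that uses several runs of a configuration is covered by listing that configuration several times. For a randomized algorithm we draw and fix its seed in advance.

A *checkpoint-free* algorithm has one live run at a time. It may continue that run, or abandon it forever and start a fresh run of any configuration. It is *single-visit* if it starts each configuration at most once.

An *emulator* of $\mathcal A$ is a checkpoint-free algorithm that, for every $P$, outputs a transcript with exactly the law of the transcript of $\mathcal A$. It knows $\mathcal A$ and $B$, but not $P$. Its *overhead* is the supremum over $P$ of its expected time, divided by $B$.

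Our lower bounds apply to more than emulators. A *selection problem* is a known family of laws $P$, called instances, in each of which one configuration has the largest long-run mean. The error of an algorithm is its largest probability, over the instances, of selecting another configuration.

We say that $\mathcal A$ has *gap* $g$ if there is a selection problem with two properties. First, $\mathcal A$ has error at most $1/10$. Second, every checkpoint-free algorithm with error at most $1/4$ needs expected time at least $gB$ on some instance. Every emulator of $\mathcal A$ then has overhead at least $g$.

**THEOREM 1.** *(a) Every algorithm has an emulator with overhead $O(k/\log k)$.*

*(b) For all large $k$, some algorithm with budget $B=2k$ has gap $\Omega(k/\log k)$. The bound holds even against algorithms that may keep $k/4$ paused runs at a time.*

The implied constants are absolute. Since $k\le B$, a budget of $B$ samples with checkpoints is worth $\Theta(B^2/\log B)$ samples without them in the worst case.

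Many familiar algorithms are much cheaper to emulate. A *race* keeps a set of *sealed* runs, initially all $k$, and a *log* of its operations and their outcomes. It performs finitely many of the following operations, each chosen as a function of the log alone.

- **Advance.** Read one sample from every sealed run. These samples are not logged. At least one run must be sealed.
- **Open.** Specify for each sealed run a score in $\mathbb R\cup\{\infty\}$ as a function of that run's samples. If all scores are infinite, log only this fact. Otherwise unseal the run with the lowest score, breaking ties by the smallest $j$, and log its name and samples. Declare at once whether it is *discarded* or *retained*.
- **Follow.** Read and log one sample from a retained run.
- **Stop.** The final selection may use the whole transcript.

Successive halving [12], successive rejects [1], median elimination [3] and each bracket of Hyperband [14] are races that retain no run. Paulson's procedure [20] is a race that retains each run that ever leads. The scores may come from a regression fitted to the opened runs, so a race can use guesses in the spirit of QOG.

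Let $\lambda(k)$ be the largest integer $n$ with $n^n\le k$. Then $\lambda(k)\sim\ln k/\ln\ln k$, and $\lambda(k)\le7$ for $k\le10^7$.

**THEOREM 2.** *(a) A race that always retains at most $\ell$ runs has an emulator with overhead at most $4(\ell+\lambda(k)+1)$.*

*(b) For all large $k$, some race that retains no run has gap $\Omega(\log k/\log\log k)$. For all large $\ell\le k$, some race that retains $\ell$ runs has gap $\Omega(\ell/\log\ell)$.*

An *index algorithm* assigns to each run an index in $[-\infty,\infty]$ that depends only on its configuration and on the samples read from it. For $B$ steps, it reads from the run with the largest index, breaking ties by the smallest $j$. Examples are the Gittins policy [23], UCB-E [1] and the greedy procedures of [15].

**THEOREM 3.** *Let $0<\varepsilon\le1/2$.*

*(a) For every index algorithm there is a single-visit algorithm with the following property. For every fixed $x$, it reads at most $(\ln(1/\varepsilon)+3)B$ samples in expectation. It outputs the transcript on $x$ with probability at least $1-\varepsilon$, and otherwise reports failure.*

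*(b) Every index algorithm has an emulator with overhead at most 6.*

*(c) If $\varepsilon\ge1/k$, there is a selection problem that an index algorithm with some budget $B$ solves without error, while every single-visit algorithm with error at most $\varepsilon$ needs expected time at least $(\ln(1/\varepsilon)-3)B$ on some instance.*

If a tail bound on the time suffices, no budget need be known.

**COROLLARY 1.** *Let $\mathcal A$ stop after an almost surely finite number $T$ of samples. Suppose that, for every $B\ge k$, its truncation to budget $B$ has an emulator with overhead at most $\gamma$. Then $\mathcal A$ has an emulator whose time $T'$ satisfies*
$$\Pr(T'>4\gamma B/\eta)\le\Pr(T>B)+\eta\qquad\text{for all }B\ge k,\ \eta>0.$$

Here a race is truncated by stopping before the first operation that would exceed the budget.

### 2.2 Regenerating a run

The emulators of Theorems 1 and 2 hold a vector $X$ of runs, of which only prefixes have been measured and stored. They replay $\mathcal A$ on the stored samples until the replay needs more.

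Let $Y$ be an auxiliary variable, and let $G$ be a set of pairs $(x,y)$. To *regenerate run $j$ on $G$*, do nothing if $(X,Y)\notin G$. Otherwise, start fresh runs $X_j'$ of configuration $j$, called *trials*, until one satisfies $((X_j',X_{-j}),Y)\in G$. Replace $X_j$ by this trial. The accepted trial is still live, so it can be continued.

Each trial is tested by replaying $\mathcal A$, with run $j$ read from the live system and the other runs read from storage. A trial is thus measured no longer than $\mathcal A$ would have measured it. The task is to choose $G$ so that this replay never needs a sample that has not been stored.

### 2.3 Arbitrary algorithms

Let $R=\lfloor\frac12\log_2k\rfloor$ and $u=\lceil B/R\rceil$. Run $j$ makes a *request* when $\mathcal A$ is about to read its sample number $mu+1$ for an integer $m\ge1$. By (1), there are fewer than $R$ requests. A *geometric* variable takes the value $g\ge0$ with probability $2^{-g-1}$.

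The emulator stores $(1+b_j)u$ samples of run $j$. A request is *uncovered* if it asks for a sample beyond these lengths. Let $G_{a,j}$ be the set of pairs $(x,b)$ for which the first uncovered request is the $a$-th request and is made by run $j$.

```
01. For each j, draw a geometric b_j and measure (1+b_j)u samples.
02. for a = 1, ..., R
03.    if (X,b) is in G_{a,j} for some j
04.       Regenerate run j on G_{a,j}.
05.       Increase b_j by 1 plus a fresh geometric variable.
06.       Continue the accepted trial to (1+b_j)u samples.
07. Output the transcript of A on X.
```
Figure 1: The emulator for an arbitrary algorithm.

A trial for run $j$ may change which *other* runs the algorithm resumes. The random lengths allow for this: any pattern of $a$ requests is covered by geometric lengths with the same probability, $2^{-a}$.

### 2.4 Races

We attach to the execution of a race a *depth* $D$, initially 0, and two kinds of *interrupts*.

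- A *refill* occurs when the race is about to advance and the sealed runs have length $D$. If $s$ runs are sealed, $D$ then increases by $\lceil B/s\rceil$.
- A *retention* occurs when a run is declared retained.

The depth and the interrupts are determined by the log. Let $F_{a,j}$ be the set of $x$ for which the $a$-th interrupt is a refill at which run $j$ is sealed. Let $H_{a,j}$ be the set of $x$ for which it is the retention of run $j$.

```
01. for a = 1, ..., l + lambda(k) + 1
02.    for j = 1, ..., k: if X is in F_{a,j}, regenerate run j on
          F_{a,j} and continue the accepted trial to the new depth.
03.    for j = 1, ..., k: if X is in H_{a,j}, regenerate run j on
          H_{a,j} and continue the accepted trial to B samples.
04. Output the transcript of the race on X.
```
Figure 2: The emulator for a race. Initially $X$ has law $P$ and none of it has been measured.

### 2.5 Index algorithms

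Call the $t$-th sample of run $j$ the *cell* $(j,t)$, for $1\le t\le B$. Its *key* is the triple $(\mu,-j,-t)$, where $\mu$ is the least of the indices of run $j$ after $0,1,\dots,t-1$ samples. Keys are compared lexicographically. They are distinct, they decrease along each run, and the key of a cell is known before the cell is measured.

We will see that the transcript consists of the $B$ cells with the largest keys. Figure 3 searches for these cells using a rising threshold, much as QOG uses its provisional best. The quotas are
$$q_i=\left\lceil B\min\{1,\sqrt{i/m}\}\right\rceil,\qquad m=\varepsilon k/2 .$$

```
01. Order the configurations uniformly at random.
02. Let theta be below every key.
03. for i = 1, ..., k
04.    Start the i-th configuration.
05.    Measure its cells as long as the next key exceeds theta
          and fewer than q_i measured cells have larger keys.
06.    If at least q_i cells have been measured, raise theta to the
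          q_i-th largest measured key, if that key is higher.
07. If at least B measured keys are >= theta, output the B highest
       cells in decreasing order of key. Otherwise report failure.
```
Figure 3: The single-visit version of an index algorithm.

## 3. SYSTEMS THAT NEED CHECKPOINTS

This section describes the three selection problems behind the lower bounds. Each hides a fair bit $\sigma$. After a very long transient of $M$ samples, configuration $1+\sigma$ outputs 1 forever and the others output 0. A fast algorithm must therefore infer $\sigma$ from the transients.

Transient samples that we do not specify are 0, and finite objects are encoded as real numbers. The random choices made before any run starts define a prior on the instances.

### 3.1 The team system

Let $r=\lceil4\log_2k\rceil+1$, $Q=\lceil\binom kr/k\rceil$ and $L=\lceil k/r\rceil$. A *team* is a set of $r$ pairs (configuration, label) whose configurations are distinct and whose labels lie in $\mathbb Z_Q$ and sum to zero. Independently for each team, draw $r$ uniform bits subject to their sum being $\sigma$ modulo 2, and give one bit to each pair of the team. This fixes the instance.

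The first sample of a run of configuration $j$ is a fresh uniform label $v\in\mathbb Z_Q$. Its $L$-th sample lists all the bits given to $(j,v)$. A run is *complete* once this sample is read.

With checkpoints, one reads $k$ labels, finds a team among them, and completes its $r$ runs. This takes at most $k+r(L-1)\le2k$ samples.

### 3.2 The ladder system

Let $k=16^R$ with $R$ even, and let $Z=k^5$. There are levels $i=0,\dots,R-1$, with thresholds $t_i=k/4^{i+1}$. For each level, draw a table of uniform bits $K_i(0),\dots,K_i(Z)$, subject to $\sum_iK_i(0)=\sigma$ modulo 2. Regard $K_i$ as an element of the field with $2^{Z+1}$ elements. Draw a uniform polynomial $f_i$ over this field with degree less than $t_i$ and $f_i(0)=K_i$. This fixes the instance.

The values of $f_i$ at $t_i$ distinct nonzero points determine $K_i$. Its values at fewer nonzero points are uniform and independent of $K_i$ [22].

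Every run starts *active* and *good*. At sample number $4^i$, an active run tosses a fair coin.

- On heads it becomes inactive. If it is good, it outputs a *share* $(v,f_i(v))$ with $v$ uniform and nonzero. Otherwise it outputs a blank.
- On tails it stays active and outputs a *ticket* $(z,e)$, uniform in $\{1,\dots,Z\}\times\{0,1\}$. It remains good if and only if it was good and $e=K_i(z)$.

A race handles the levels in order. At level $i$ it advances to length $4^i$, then opens and discards the runs that became inactive. It computes $K_i$ from their shares and discards the runs whose tickets are wrong. It stops early if it lacks shares or would exceed the budget $B=2kR$.

### 3.3 The secretary system

Let $a=1/(10k)$ and $L=\lceil10k\ln k\rceil$. Draw a scale $S$ with density $as^{-a-1}$ on $s\ge1$. Give the configurations independent labels, uniform on $[0,S]$, and independent fair bits. Let $\sigma$ be the bit of the configuration with the largest label; we keep only instances with distinct labels.

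Runs are deterministic. The first sample is the label and the $L$-th is the bit. An index algorithm gives an unread run the index $+\infty$ and afterwards uses the label. It finds $\sigma$ with budget $B=k+L-1$.

## 4. PROOFS

### 4.1 The cost of regeneration

**LEMMA 1.** *Let $\Gamma$ be a probability law. Suppose that $(X,Y)$ has a density with respect to $P\times\Gamma$ that equals a constant $w$ on $G$. Suppose that testing a trial $X'_j$ reads at most $n_j(X'_j,X_{-j})$ samples. Then regenerating run $j$ on $G$ terminates almost surely, preserves the law of $(X,Y)$, and reads at most $w\,\mathbb E_P[n_j]$ samples in expectation.*

PROOF. Write $z=(x_{-j},y)$ and $\nu=P_{-j}\times\Gamma$. Let $G_z$ be the section of $G$ at $z$. Put $p(z)=P_j(G_z)$ and $\bar n(z)=\int n_j(x_j,x_{-j})\,dP_j(x_j)$.

On $G$, the law of $(X,Y)$ is $w\,(P\times\Gamma)$. Hence regeneration takes place with $z$ distributed according to the measure $w\,p(z)\,d\nu(z)$. In particular $p(z)>0$ almost surely when it does. Given $z$ and $G$, the old run has law $P_j(\cdot\mid G_z)$. So does the accepted trial, and the joint law is preserved.

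The $i$-th trial is made with probability $(1-p(z))^{i-1}$, independently of its own samples. The expected cost given $z$ is thus at most $\bar n(z)/p(z)$. The overall expected cost is at most
$$\int_{p>0}\frac{\bar n(z)}{p(z)}\,w\,p(z)\,d\nu(z)\le w\,\mathbb E_P[n_j].\qquad\square$$

### 4.2 Proof of Theorem 1(a)

Let $\Gamma$ be the law of $k$ independent geometric variables. Let $c^a(x)\in\mathbb N^k$ count how many of the first $a$ requests each run makes; if there are fewer than $a$ requests, it counts them all. The $m$-th request of run $j$ is covered exactly when $m\le b_j$. We prove by induction that, after round $a$ of Figure 1,
$$X\sim P,\quad\text{and }b-c^a(X)\text{ has law }\Gamma\text{ and is independent of }X. \tag{2}$$

This holds for $a=0$. Assume it for $a-1$. Then $(X,b)$ has density
$$2^{\sum_ic_i^{a-1}(x)}\,\mathbf 1\{b\ge c^{a-1}(x)\}$$
with respect to $P\times\Gamma$. On $G_{a,j}$ there are at least $a$ requests and the first $a-1$ are covered, so the density equals $2^{a-1}$.

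Membership in $G_{a,j}$ is decided by replaying $\mathcal A$ until its first uncovered request or its end. For a trial, this uses only stored samples of the other runs, and at most $n_j(X_j',X_{-j})$ live samples.

For fixed $a$, the sets $G_{a,j}$ are disjoint, and regeneration stays within its set. Lines 03–04 are therefore equivalent to regenerating run $j$ on $G_{a,j}$ for $j=1,\dots,k$ in turn. By Lemma 1 and (1), they preserve the law of $(X,b)$ and cost at most $2^{a-1}B$ in expectation.

Now condition on the resulting $X$. If it has no $a$-th request, neither $b$ nor the request counts change. Otherwise let run $j$ make that request, and consider the geometric variable $g=b_j-c_j^{a-1}(X)$.

- If $g\ge1$, line 05 is not executed, and $b_j-c^a_j(X)=g-1$. This is geometric by memorylessness.
- If $g=0$, then $(X,b)\in G_{a,j}$, and line 05 makes $b_j-c_j^a(X)$ a fresh geometric variable.

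The other coordinates are unaffected, which proves (2).

After round $R$ every request is covered and $X\sim P$. So the output can be computed and has the required law. Line 01 costs $2ku$ in expectation, and line 06 costs at most $2u$ per round. Since $u\le2B/R$, the expected time is at most
$$2ku+2Ru+2^RB\le\left(4k/R+4+\sqrt k\right)B.\qquad\square$$

### 4.3 Proof of Theorem 2(a)

*Number of interrupts.* Suppose there are $n+1\ge2$ refills, with $s_1\ge\dots\ge s_{n+1}\ge1$ sealed runs. Between refills $i$ and $i+1$ the race advances $\lceil B/s_i\rceil$ times, reading at least $s_{i+1}$ samples each time. By (1), $\sum_{i\le n}s_{i+1}/s_i\le1$. The inequality of arithmetic and geometric means gives
$$\frac1k\le\prod_{i\le n}\frac{s_{i+1}}{s_i}\le n^{-n}.$$
Thus $n\le\lambda(k)$, and there are at most $\ell+\lambda(k)+1$ interrupts.

*Sealing property.* If $x$ and $x'$ differ only in run $j$, their logs agree until run $j$ is opened in one of the two executions. Indeed, equal logs lead to the same next operation. An advance logs no samples, and a follow concerns another run. An open that selects $j$ in neither execution has an outcome determined by the scores of the other runs.

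*Invariant.* We claim that $X\sim P$ after round $a$, and that the following samples are stored. If the execution on $X$ has fewer than $a$ interrupts, its whole transcript is stored. Otherwise, classify the runs just after interrupt $a$:

- each sealed run is stored to the current depth;
- each retained run is stored to length $B$;
- each discarded run is stored as far as the race read it.

For $a=0$ we use the start of the execution, where the claim is trivial. The invariant allows the race to be replayed up to its next interrupt or its end.

Assume the invariant for $a-1$, and let $X\in F_{a,j}\cup H_{a,j}$. Then run $j$ is sealed just after interrupt $a-1$. To test a trial, replay the race on $X'=(X_j',X_{-j})$ from the beginning. Stop when run $j$ is opened and classified, when interrupt $a$ occurs, or when the race ends. At that moment, membership of $X'$ in $F_{a,j}$ and in $H_{a,j}$ is known.

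This replay needs only stored samples of the other runs. Until interrupt $a-1$, and as long as $j$ is not opened, its log agrees with that of $X$ by the sealing property. If it passes that interrupt, the other runs are classified as they are for $X$, so their stored samples suffice until the next interrupt. The replay reads at most $n_j(X')$ live samples.

Lemma 1, with $w=1$ and no auxiliary variable, shows that each regeneration preserves $X\sim P$. It remains to check the stored samples after the round.

- On $F_{a,j}$, the old and the new run are both sealed through interrupt $a$. The log up to that point is therefore unchanged, as are the sealed set and the new depth. The invariant for $a-1$ continues to hold during line 02, at the end of which every sealed run is stored to the new depth.
- On $H_{a,j}$, the old and new logs agree through interrupt $a-1$, and the depth does not change at interrupt $a$. Every other run that was sealed after interrupt $a-1$ is already stored to this depth. Run $j$ is now stored to length $B$.

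Regeneration preserves the kind of interrupt $a$ and, for a retention, the run retained. So the two cases do not interfere. If there is no $a$-th interrupt, nothing changes and the transcript is already stored. This proves the invariant. After the last round no interrupt remains, so the output can be computed.

*Cost.* By Lemma 1 and (1), the trials in each of lines 02 and 03 cost at most $B$ in expectation. Continuing the accepted trials costs at most $s\lceil B/s\rceil\le2B$ at a refill, and at most $B$ at a retention. Each round thus costs at most $4B$ in expectation. $\square$

### 4.4 Proof of Theorem 3(a) and (b)

Fix $x$. We first show by induction that the index algorithm reads cells in decreasing order of key. Let $(j,t)$ be the highest unread cell, and let $(i,s)$ be the next cell of another run.

If $s>1$, the key of $(j,t)$ lies strictly between the keys of $(i,s-1)$ and $(i,s)$. This is possible only if the running minimum of run $i$ has just dropped. Hence, for $s>1$ as for $s=1$, the current index of run $i$ equals the first coordinate of the key of $(i,s)$. The current index of run $j$ is at least the first coordinate of the key of $(j,t)$. With the tie rule, run $j$ is therefore chosen.

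Let $\pi$ be the random order in Figure 3. Let $\theta_i$ be the $q_i$-th largest key among *all* cells of the first $i$ runs. We claim that, after visit $i$, the threshold is $\theta=\max_{h\le i}\theta_h$, and every cell of these runs with key at least $\theta$ has been measured.

Assume this before visit $i$. When line 05 considers a cell above the old threshold, all higher cells of the first $i$ runs have been measured. The cell is therefore measured exactly when its key is at least $\theta_i$. If $\theta_i$ exceeds the old threshold, line 06 raises the threshold to $\theta_i$. Otherwise it leaves the threshold unchanged. This proves the claim.

*Cost.* Condition on the set of the first $i$ configurations. This determines the $q_i$ cells with keys at least $\theta_i$, and $\pi(i)$ is uniform in the set. So visit $i$ reads at most $q_i/i$ samples in expectation. Rounding up affects only the terms with $i<m$. The expected total is at most
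$$m+B\int_0^k\min\Big\{\frac1t,\frac1{\sqrt{tm}}\Big\}\,dt\le\Big(\frac\varepsilon2+2+\ln\frac2\varepsilon\Big)B, \tag{3}$$
which is at most $(\ln(1/\varepsilon)+3)B$.

*Failure.* Since $q_k=B$, the $B$-th largest key overall is $\theta_k$. By the claim, line 07 fails exactly when $\theta_i>\theta_k$ for some $i$, and otherwise outputs the transcript. Equivalently, failure means that
$$\text{for some }i,\text{ the first }i\text{ runs contain at least }q_i\text{ of the }B-1\text{ highest cells.} \tag{4}$$
Such an $i$ has $q_i<B$. Hence $i<m$ and $\sum_{h\le i}n_{\pi(h)}(x)\ge B\sqrt{i/m}$. It follows that
$$W:=\sum_{h<m}\frac{n_{\pi(h)}(x)}{\sqrt h}\ge\frac B{\sqrt m}.$$
Since $\mathbb E[W]\le2\sqrt m\,B/k$, Markov's inequality bounds the failure probability by $2m/k=\varepsilon$. This proves (a).

For (b), take $\varepsilon=1/4$. By (4), the success probability $s(x)\ge3/4$ depends on $x$ only through its transcript, so it can be computed after a success. Accept a successful attempt with probability $3/(4s(x))$. After a failure or a rejection, repeat with fresh runs and a fresh order.

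An attempt is accepted with probability $3/4$ for every $x$, so the accepted runs have law $P$. By (3), the overhead is at most $\frac43(\frac18+2+\ln8)<6$. $\square$

### 4.5 Proof of Corollary 1

Let $B_i=2^ik$ for $i\ge0$, and let $B_{-1}=-1$. In stage $i$, repeat the emulator for budget $B_i$ until its transcript shows that $T>B_{i-1}$. If it also shows that $T\le B_i$, output it. Otherwise go to stage $i+1$.

By induction, stage $i$ is reached with probability $\Pr(T>B_{i-1})$. It outputs each set of transcripts with $B_{i-1}<T\le B_i$ with its correct probability. The probability of reaching the stage equals the acceptance probability of one repetition, so the stage costs at most $\gamma B_i$ in expectation.

Let $I$ be the first stage with $B_I\ge B$. The stages up to $I$ cost at most $4\gamma B$ in expectation. A later stage is reached with probability at most $\Pr(T>B)$. Markov's inequality completes the proof. $\square$

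### 4.6 Proof of Theorem 1(b)

The *view* of an algorithm is everything it has observed. In the remaining proofs, probabilities include the prior on the instances.

**LEMMA 2.** *Suppose that certain views, called locked, each have the same probability under $\sigma=0$ and $\sigma=1$. Suppose that, in a class of algorithms closed under truncation, every algorithm that reads at most $\tau$ samples ends in a locked view with probability at least $4/5$. Then every algorithm of the class with error at most $1/4$ has expected time greater than $\tau/8$ on some instance.*

PROOF. Otherwise, truncation at $\tau$ samples gives an algorithm with error at most $1/4+1/8=3/8$. Given a locked view, any selection is wrong with probability at least $1/2$. So the error is at least $2/5$, a contradiction. $\square$

Consider the team system with $k$ large and $M>k^2$. Among $k$ independent uniform labels, the sums over two distinct $r$-sets are independent and uniform. The number of teams present has mean $\binom kr/Q\ge k/2$, and its variance is at most its mean. By Chebyshev's inequality, the algorithm of Section 3.1 has error at most $2/k$.

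Now take an algorithm that keeps at most $k/4$ paused runs and reads at most $\tau=\lfloor kL/4\rfloor\le k^2$ samples. Call a view locked if its complete runs contain no team. Such a view contains at most $r-1$ bits of each team, so its probability does not depend on $\sigma$.

Suppose that the algorithm completes a team, and consider the member that was started last. At that start, each of the other $r-1$ members was complete or paused. At any time, at most $k/2$ runs are complete or paused. The number of labels that form a team with $r-1$ of them is at most
$$\binom{\lfloor k/2\rfloor}{r-1}\le2^{-(r-1)}\binom k{r-1}\le k^{-4}\binom kr\le\frac Q{k^3}.$$
Each new label is uniform and independent of the past, and there are at most $k^2$ starts. The final view is therefore locked with probability at least $1-1/k$. By Lemma 2, error at most $1/4$ requires expected time $\tau/8=\Omega(k^2/\log k)$, whereas $B=2k$. $\square$

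### 4.7 Proof of Theorem 2(b)

Consider the ladder system with $R$ large and $M>k^2$. For other large values of $k$, use the largest admissible number of configurations, which exceeds $k/256$. The remaining configurations output only zeros, and the race discards them at the start.

*The race.* On every instance, the number of active good runs entering level $i$ is binomial with mean $4t_i$. The number of their shares is binomial with mean $2t_i$. By Chebyshev's inequality, the first exceeds $8t_i$ or the second falls below $t_i$ with probability at most $9/(4t_i)$. These probabilities sum to at most $3/\sqrt k$. Two shares use the same point with probability at most $k^2/2^Z$. Outside these events, the race learns every table within $\sum_i8t_i4^i=2kR$ samples.

*Locked views.* Call level $i$ *solved* once $t_i$ of its shares have been seen. Call a view locked if some level is unsolved.

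Given the tables, the probability of a view depends on them in only two ways. One is through the values of the shares at solved levels. The other is through the entries $K_i(z)$, $z\ge1$, named in the tickets of runs that were seen to become inactive, since these entries decide between a share and a blank. Thus flipping $K_i(0)$ at an unsolved level does not change the probability of the view. A locked view is therefore equally likely under both values of $\sigma$.

Let $s=\lceil\log_2R\rceil$, and take a checkpoint-free algorithm that reads at most
$$\tau=\left\lfloor\frac{kR^2}{32(2s+1)}\right\rfloor\le k^2$$
samples. Stop it as soon as two tickets have the same $z$. This happens with probability at most $\tau^2/Z\le1/k$.

*One run.* Condition on the view at the start of a run. The set of solved levels does not change while this run is active. Let $d(i)$ be the number of unsolved levels below $i$. Let $A_i$ be the event that the run enters level $i$ active and its sample number $4^i$ is read. Let $p_i$ be the probability that $A_i$ occurs and the run enters level $i$ good. Put $y_i=4^ip_i$.

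A good run passes a level active and good with probability $1/4$. Hence $p_{i+1}\le p_i/4$, and $y_i$ is nonincreasing.

The event $A_i$ is determined by the view just before sample $4^i$. The tickets of the current run name new table entries. At unsolved levels, the probability of that view does not depend on these entries, so they are conditionally independent fair bits. It follows that $p_i\le2^{-d(i)}\Pr(A_i)$.

The events $A_i$ are nested, and on $A_i$ at least $4^i$ samples are read. The expected length $c$ of the run therefore satisfies
$$\frac43\,c\ \ge\ \sum_i4^i\Pr(A_i)\ \ge\ \sum_i2^{d(i)}y_i. \tag{5}$$

Let $U$ be the set of unsolved levels $i\ge R/2$. By (5) and monotonicity, $y_i\le(4c/3)(2/R)$ for each $i\in U$. Apart from the first $s$ members of $U$, every $i\in U$ has $2^{d(i)}\ge R$, so by (5) their $y_i$ sum to at most $(4c/3)/R$. Hence
$$\sum_{i\in U}y_i\le\frac{4c}3\cdot\frac{2s+1}R. \tag{6}$$

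*All runs.* Give weight $1/t_i$ to each share seen at a level $i\ge R/2$ while that level is unsolved. The expected weight gained in the run above is
$$\sum_{i\in U}\frac{p_i}{2t_i}=\frac2k\sum_{i\in U}y_i .$$
Apply (6), sum over the runs, and take expectations. The expected total weight is at most $8(2s+1)\tau/(3kR)\le R/12$. Solving all levels requires weight $R/2$, and so has probability at most $1/6$.

The original algorithm thus ends in a locked view with probability at least $5/6-1/k\ge4/5$. By Lemma 2, the gap is at least $\tau/(8B)=\Omega(R/\log R)=\Omega(\log k/\log\log k)$.

*The second statement.* Place the team system on $\ell$ of the configurations, and let the others output zeros. Insert $k-1$ zeros before every sample. This multiplies both the budget and the lower bound by $k$, and ensures $B\ge k$. The algorithm of Section 3.1 is then a race that opens and retains these $\ell$ runs at the start. $\square$

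### 4.8 Proof of Theorem 3(c)

Consider the secretary system, with $M>100B\varepsilon^{-1}\ln(1/\varepsilon)$. Take a single-visit algorithm with error at most $\varepsilon$. We may assume that $\ln(1/\varepsilon)>3$, and that its expected time is at most $B\ln(1/\varepsilon)$ on every instance. Truncate it at $M$ samples, which raises its error to at most $1.01\varepsilon$.

We count only the runs that reach sample $L$, called complete. We may therefore let the algorithm read all skipped labels at the end. Let $V_i$ be the $i$-th label read. Given $S$, the $V_i$ are independent and uniform, and the bits carry no information about them.

Call $V_i$ a *record* if it exceeds all earlier labels. This has probability $1/i$. Also, $\Pr(V_1<1)=\mathbb E[1/S]\le a$. Suppose that $V_1\ge1$ and $V_i$ is a record. The posterior density of $S$ is then proportional to $s^{-a-1-i}$ on $s\ge V_i$. So $V_i$ is the largest of all labels with conditional probability
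$$\mathbb E\big[(V_i/S)^{k-i}\,\big|\,V_1,\dots,V_i\big]=\frac{i+a}{k+a}\ge\frac ik .$$

Let $\delta_i$ be the probability that $V_1\ge1$, that $V_i$ is a record, and that its run is not completed. If the run with the largest label is not completed, the selection is wrong with probability at least $1/2$. Thus $\sum_i(i/k)\delta_i\le2.02\,\varepsilon$, and so $\sum_{i>\varepsilon k}\delta_i\le2.02$. Since $\varepsilon k\ge1$, the expected number of complete runs is at least
$$\sum_{\varepsilon k<i\le k}\Big(\frac1i-a-\delta_i\Big)\ge\ln\frac1{2\varepsilon}-0.1-2.02\ge\ln\frac1\varepsilon-2.9 .$$
Each complete run costs at least $L$. Since $L/10\ge k\ln(1/\varepsilon)$ and $B<L+k$, we have $L(\ln(1/\varepsilon)-2.9)\ge B(\ln(1/\varepsilon)-3)$. $\square$

## 5. CONCLUSION

When separate runs are independent, checkpoints can be removed from any selection algorithm without changing the distribution of its output. The cost depends on how the samples of one run influence the measurement of the others. The worst-case overhead is constant for index algorithms, of order $\log k/\log\log k$ for races that retain no run, and of order $k/\log k$ in general.

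The results have three limitations. The hard systems are artificial and encode long messages in single samples, so they do not show that a particular Web system needs checkpoints. We count only measurement time, and the acceptance probability in Theorem 3(b) may be expensive to compute, although Figure 3 itself is simple. Independence between runs excludes a system that drifts across restarts.

We leave open the factor $\log\ell$ between the two parts of Theorem 2, and the worst-case value of checkpoints when each sample is a single bit.

## 6. REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Proceedings of COLT*, 2010.

[2] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *Proceedings of CRYPTO*, 1988.

[3] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

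[4] M. Falahatgar, A. Orlitsky, and V. Pichapati. Optimal sequential maximization: One interview is enough! In *Proceedings of ICML*, 2020.

[5] V. F. Farias and R. Madan. The irrevocable multiarmed bandit problem. *Operations Research*, 59(2), 2011.

[6] T. S. Ferguson. Who solved the secretary problem? *Statistical Science*, 4(3), 1989.

[7] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(6), 1984.

[8] S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

[9] L. J. Hong and B. L. Nelson. The tradeoff between sampling and switching: New sequential procedures for indifference-zone selection. *IIE Transactions*, 37(7), 2005.

[10] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044, 2022.

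[11] T. Jin, K. Huang, J. Tang, and X. Xiao. Optimal streaming algorithms for multi-armed bandits. In *Proceedings of ICML*, 2021. Corrected version: arXiv:2410.17835.

[12] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *Proceedings of ICML*, 2013.

[13] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228, 2019.

[14] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research*, 18, 2018.

[15] Z. Li, W. Fan, and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.

[16] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4), 1993.

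[17] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128(1), 2020.

[18] T. Osogami and T. Itoko. Finding probably better system configurations quickly. In *Proceedings of SIGMETRICS/Performance*, 2006.

[19] T. Osogami and S. Kato. Optimizing system configurations quickly by guessing at the performance. In *Proceedings of SIGMETRICS*, 2007.

[20] E. Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 35(1), 1964.

[21] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.

[22] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

[23] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.
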